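# SEMI-SEPARABLE PROGRAMMING: THE OPTIMAL SIZE EXPONENT FOR SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-separable convex function may be approximated by the optimal value of a program whose nonlinear parts each involve only a few auxiliary variables. We determine how many such parts are needed. Fix $1\le k<d$, and consider the strongly convex functions of $d$ variables with Lipschitz gradient and a fixed bound $\kappa>1$ on the condition number. Allow linear equations and arbitrary convex cones of dimension at most $k+2$, which is the dimension of the cone that describes a convex term in $k$ variables. For uniform error $\varepsilon\to0$ on a cube, the worst-case number of cones is $\varepsilon^{-e+o(1)}$, where
$$e=\min\Big\{\frac d4,\ \frac{2(d-k)}{k+4}\Big\}.$$
Linear programs have exponent $d/4$, whereas $k\ge d/2$ gives an exponent below 2 in every dimension. The second exponent is attained with linear equations that do not depend on the function. The bounds count the cones, not the data that describe them.

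## 1. Introduction

Meyer [13] showed how to minimize a separable convex function without a fine grid over the range of each variable. He extended his error analysis to *semi-separable* functions, which are sums of terms in a few variables each, and he proposed the non-separable case as the next goal. This paper asks how economically the non-separable case can be reduced to the semi-separable one while convexity is retained. Given a convex $f$ on $X=[0,1]^d$, we seek an approximation

$$F(x)=\inf_y\Big\{\sum_{j=1}^r g_j(y_j)\ :\ (x,y_1,\dots,y_r)\in L\Big\},\tag{1.1}$$

where $L$ is an affine space and each $g_j$ is a proper convex function of at most $k$ variables.

The set $\{1\}\times\operatorname{epi}g_j$ generates a cone of dimension at most $k+2$. Thus (1.1) is a special case of

$$F(x)=\inf_{z,y}\{z\ :\ (x,z,y_1,\dots,y_r)\in L,\ \ y_j\in K_j\ \ (j=1,\dots,r)\},\tag{1.2}$$

where each $K_j$ is a convex cone containing the origin in a space of dimension at most $k+2$. We call (1.2) a *formulation of size $r$*. A sign constraint counts as one cone. We return to (1.1) in Section 5.

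Fix $1\le k<d$ and $\kappa>1$. Let $\mathcal C$ be the class of differentiable functions on $\mathbb R^d$ with $f(0)=0$, $\nabla f(0)=0$ and

$$|x-x'|^2\le f(x)-f(x')-\nabla f(x')\cdot(x-x')\le\kappa|x-x'|^2 .\tag{1.3}$$

Up to scaling and affine terms, these are the strongly convex functions with Lipschitz gradient and condition number at most $\kappa$. Let $r_k(\varepsilon)$ be the least $r$ such that every $f\in\mathcal C$ has a formulation of size at most $r$ with $|F-f|\le\varepsilon$ on $X$. We prove that, as $\varepsilon\to0$,

$$r_k(\varepsilon)=\varepsilon^{-e(d,k)+o(1)},\qquad e(d,k)=\min\{d/4,\ \alpha\},\qquad \alpha=\frac{2(d-k)}{k+4}.\tag{1.4}$$

For $k\ge4$ the minimum is always $\alpha$.

A parameter count suggests a different answer. At accuracy $\varepsilon$, the function $f$ carries about $\varepsilon^{-d/2}$ bits, a convex term carries about $\varepsilon^{-k/2}$, and the equations have about $r^2$ coefficients. One therefore expects the exponent $\min\{d/4,(d-k)/2\}$, and no gain from nonlinear terms until $k>d/2$. By (1.4), the dimension of the terms in fact *divides* the exponent.

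The reason is the additivity of errors in Corollary 2.3 of [13]. Details of the terms that are much smaller than $\varepsilon$ can have a total effect of order $\varepsilon$. We show that convexity limits this amplification to a factor of about $\sqrt r$, and we construct programs that attain the limit.

The closest earlier work concerns extended formulations. Ben-Tal and Nemirovski [2] approximate the disk by linear programs of logarithmic size. Kwan, Sauermann and Zhao [9], building on work of Shitov, show that auxiliary variables give a square-root saving for random polytopes of fixed dimension. The exponent $d/4$ is a saving of the same kind, and we derive it only to complete (1.4). The contribution here is the exponent $\alpha$. Obstructions to exact representation by small cones are due to Fawzi [5], Averkov [1] and Saunderson [17]. Song and Parrilo [19] give lower bounds for approximation by small semidefinite cones.

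The question is also a convex counterpart of the superposition problem of Vitushkin [20] and Kolmogorov [8]. As in Kolmogorov's theorem, the inner structure of our main construction is independent of $f$, and we borrow his device of shifted grids.

Section 2 proves the lower bound. Section 3 shows how a convex program can read one bit from a large table. Section 4 applies this to $\mathcal C$ and proves (1.4). Computational aspects are discussed in Section 5 and conclusions in Section 6. One local estimate is deferred to the Appendix.

## 2. Formulations and Error Analysis

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on $d,k,\kappa$ and, from Section 3 on, on a fixed integer $J$. The same applies to $O(\cdot)$.

Suppose that $f\in\mathcal C$ has a formulation of size $r\ge1$ and error $\varepsilon\le1$. Let $\Gamma\subset X$ have $N$ points, and let $\ell_g$ be the affine function tangent to $f$ at $g$. The first lemma is a form of the factorization theorem of [21, 7].

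**Lemma 2.1:** There are numbers $z(g)\in[f(g),f(g)+3\varepsilon]$ and $r+2d+1$ nonnegative matrices $M_j$, each of rank at most $k+2$, such that

$$\sum_jM_j(g,g')=z(g)-\ell_{g'}(g)\qquad(g,g'\in\Gamma).\tag{2.1}$$

**Proof:** Add $2d$ sign constraints that force $x\in X$, and let $Y$ be the feasible set. Replace each $K_j$ by the cone generated by the projection of $Y$ on block $j$. This does not change $Y$. A relative interior point of $Y$ now has each block in the relative interior of its cone [15, Section 6], so conic duality holds with attainment [15, Theorem 31.1].

The affine function $z+\varepsilon-\ell_{g'}(x)$ is nonnegative on $Y$. It therefore agrees on $L$ with a nonnegative constant plus $\sum_j\lambda_j(g')\cdot y_j$, where $\lambda_j(g')$ lies in the dual cone of $K_j$. For each $g$, evaluate this identity at a feasible point with $x=g$ and $z\le f(g)+2\varepsilon$, and put $z(g)=z+\varepsilon$. The constant supplies the last matrix. ∎

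The next lemma is the limit on amplification.

**Lemma 2.2:** One can write $M_j(g,g')=U_j(g)\cdot V_j(g')$ with $U_j,V_j\in\mathbb R^{k+2}$ so that the concatenated vectors $U=(U_j)$ and $V=(V_j)$ satisfy

$$|U(g)|^2+|V(g)|^2\le C\sqrt r\tag{2.2}$$

for at least $7N/8$ points $g$.

**Proof:** The singular value decomposition gives a factorization in which $\sum_g|U_j(g)|^2$ and $\sum_g|V_j(g)|^2$ both equal the sum of the singular values of $M_j$. This sum is at most $\sqrt{k+2}\,\|M_j\|$, where the norm is the Frobenius norm. Since the matrices are nonnegative and (2.1) is bounded,
$$\sum_j\|M_j\|^2\le\Big\|\sum_jM_j\Big\|^2\le CN^2 .$$
Hence $\sum_j\|M_j\|\le CN\sqrt r$, and Markov's inequality gives (2.2). ∎

We now count rounded factorizations, as in [16, 3, 10]. We use Bronshtein's theorem [4]: for $0<\zeta\le1$, the nonempty compact convex subsets of $[-1,1]^{k+1}$ can be divided into $\exp(O(\zeta^{-k/2}))$ classes of Hausdorff diameter at most $\zeta$. The empty set is given its own class.

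**Theorem 2.3:** For all sufficiently small $\varepsilon$,
$$r_k(\varepsilon)\ge C^{-1}\min\big\{\varepsilon^{-d/4}(\log(1/\varepsilon))^{-1/2},\ \varepsilon^{-\alpha}\big\}.$$

**Proof:** Let $\phi$ be smooth and supported in the open ball of radius $1/2$, with $\phi(0)=1$. Choose $\mu>0$ with $\mu\|\nabla^2\phi\|\le\kappa-1$ everywhere, and define $h$ by $\mu h^2=5\varepsilon$. Let $\Gamma=\{h,2h,\dots\}^d\cap X$, so that $N\ge\varepsilon^{-d/2}/C$. For $\sigma\in\{0,1\}^\Gamma$ the function
$$f_\sigma(x)=\tfrac{1+\kappa}2|x|^2+5\varepsilon\sum_{g\in\Gamma}\sigma_g\,\phi\big((x-g)/h\big)$$
belongs to $\mathcal C$. Apply the two lemmas to each $f_\sigma$, with $r=r_k(\varepsilon)+1$, adding trivial cones if necessary. Put
$$w(g)=(1,\ g,\ z(g),\ U(g)),\qquad w^*(g)=(-\ell_g(0),\ -\nabla\ell_g,\ 1,\ -V(g)).$$
By (2.1), every $w^*(g')$ is orthogonal to the span $S$ of the vectors $w(g)$. Let $\hat K_j$ be the cone generated by the vectors $U_j(g)$. Every $V_j(g')$ is nonnegative on $\hat K_j$.

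The *type* of $\sigma$ consists of the following data:

(i) the Bronshtein class of the intersection of each $\hat K_j$ with each facet of $[-1,1]^{k+2}$;

(ii) the entries of the orthogonal projector on $S$, rounded so that two projectors with the same rounding differ by at most $\zeta$ in operator norm.

The logarithm of the number of types is at most $Cr\zeta^{-k/2}+Cr^2\log(2r/\zeta)$.

Let $\sigma$ and $\tilde\sigma$ have the same type, and let $g$ satisfy (2.2) for both. Tildes refer to $\tilde\sigma$. By (ii), $|\tilde w^*(g)\cdot w(g)|\le C\zeta\sqrt r$. By (i), $U_j(g)$ is within $\zeta|U_j(g)|$ of the corresponding cone for $\tilde\sigma$, so
$$U(g)\cdot\tilde V(g)\ge-\zeta\sum_j|U_j(g)|\,|\tilde V_j(g)|\ge-C\zeta\sqrt r .$$
Consequently
$$z(g)-f_{\tilde\sigma}(g)=\tilde w^*(g)\cdot w(g)+U(g)\cdot\tilde V(g)\ge-C\zeta\sqrt r .$$
Take $\zeta=\varepsilon/(C\sqrt r)$. Then $f_{\tilde\sigma}(g)\le f_\sigma(g)+4\varepsilon$, and by symmetry $\sigma_g=\tilde\sigma_g$. Thus strings of the same type differ in at most $N/4$ places.

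By the Gilbert–Varshamov bound [11], there are $\exp(N/C)$ strings at pairwise distance greater than $N/4$. Therefore
$$\varepsilon^{-d/2}\le Cr^{1+k/4}\varepsilon^{-k/2}+Cr^2\log(2r/\varepsilon).$$
One of the two terms on the right is at least half of the left side, which gives the result. ∎

For a linear program the matrices $M_j$ have rank at most one, and each $\hat K_j$ may be taken to be one of the four convex cones in $\mathbb R$. The same proof then gives the lower bound $C^{-1}\varepsilon^{-d/4}(\log(1/\varepsilon))^{-1/2}$.

## 3. The One-Bit Case

Fix an integer $J$, let $0\le m\le J$, and let $W$ be a large integer. A *digit* is an element of $\{0,\dots,W-1\}^d$. An *address* is a string $\omega=(\omega_1,\dots,\omega_m)$ of digits. A *table* $\sigma$ assigns a bit to each address. We write $[P]$ for the indicator of a statement $P$.

We will spread the table over roughly $n^2$ cones, where $n$ is of order $W^{\alpha m}$. Each address uses roughly $n$ of them and reads one bit of a codeword from each. Two addresses that occupy distant places within a cone share very few cones. This allows many weak readings to be added together.

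Choose a prime $Q$ with $W^\alpha\le Q\le4W^\alpha$, let $\mathbb F$ be the field of order $Q$, and put $p=\lceil W\sqrt Q\rceil$ and $n=Q^m$. The definition of $\alpha$ gives

$$W^d\le p^kQ^2\le CW^d,\qquad p^2/Q\le4W^2 .\tag{3.1}$$

We can therefore give the digits distinct labels in $\{0,\dots,p-1\}^k\times\mathbb F\times\mathbb F$. Write $(a_\ell,b_\ell,c_\ell)$ for the label of $\omega_\ell$, and $a,b,c$ for the three resulting strings. Extend $\sigma$ by zero to all triples $(a,b,c)$. Three ingredients are needed.

*Places.* The place of an address within a cone is $\theta(a)=\sum_\ell p^{m-\ell}a_\ell\in\mathbb Z^k$. The map $a\mapsto\theta(a)$ is one-to-one.

*Hash values.* Choose a constant integer $\nu$ with $Q^\nu\ge p^k$ for all large $W$. Assign to the elements $a_0\in\{0,\dots,p-1\}^k$ distinct polynomials $\pi_{a_0}$ over $\mathbb F$, of degree at most $\nu$ and with zero constant term. For a *seed* $t\in\mathbb F^i$, $0\le i\le m$, define

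$$v_t=\sum_{\ell=1}^m b_\ell T^{\ell-1}+\sum_{j=1}^i\sum_{\ell=1}^m\pi_{a_\ell}(t_j)\,T^{j+\ell-2}\ \in\ \mathbb F[T]/(T^m).\tag{3.2}$$

Given $t$, $a$ and $v_t$, the string $b$ is determined. We write $t^-$ for $t$ with its last entry removed. Formula (3.2) combines polynomial designs [14] with hashing by convolution [12].

*A code.* For large $\lambda$ there is a systematic binary linear code of dimension $\lambda$, length $4\lambda$ and distance at least $\lambda/2$ [11]. Fix such a constant $\lambda\ge2^{3dJ}$ and put $q=\lceil\log_\lambda n\rceil$, so that $8^q\le CW$. Let $\mathcal B$ be the $q$-fold product code. Its words are the arrays indexed by $\mathcal P=\{1,\dots,4\lambda\}^q$ whose restrictions to all axis-parallel lines lie in the base code.

There are $\lambda^q\ge n$ positions whose bits can be prescribed freely. We identify $n$ of them with $\mathbb F^m$. For each $(a,b)$, fix a word $B^{a,b}\in\mathcal B$ with $B^{a,b}_c=\sigma(a,b,c)$ for all $c$. Note that $n\le|\mathcal P|\le CWn$, and that there are at most $CWn$ lines. Assign a seed $t(\gamma)\in\mathbb F^m$ to each $\gamma\in\mathcal P$, using no seed more than $2|\mathcal P|/n$ times.

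A *state* is any pair $(\omega,B)$ with $B\in\mathcal B$. It is *correct* if $B=B^{a,b}$. Its *output* is $\mathrm{out}=B_c$. The following functions of the state are called *features*:

(F1) $(v_{t^-},v_t)$, for $t\in\mathbb F^i$ and $1\le i\le m$;

(F2) $(v_{t(\gamma)},B_\gamma)$, for $\gamma\in\mathcal P$;

(F3) the restriction of $B$ to each axis-parallel line;

(F4) $c$; $\ \mathrm{out}$; and $([c=\gamma],B_\gamma)$ for each $\gamma\in\mathbb F^m$.

For $\gamma\in\mathcal P$, $v\in\mathbb F[T]/(T^m)$ and either sign, let $K^\pm_{\gamma,v}\subset\mathbb R^{k+2}$ be the cone generated by the vectors
$$\big(1,\ \theta(a),\ |\theta(a)|^2\pm B^{a,b}_\gamma\big),\qquad\text{for all $(a,b)$ with } v_{t(\gamma)}=v .$$

A linear functional $\Lambda$ on the real functions of the state is *admissible* if

$$\Lambda\psi\ge0\ \text{ for every nonnegative function $\psi$ of one feature and at most two digits,}\tag{3.3}$$

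$$\Lambda\Big([v_{t(\gamma)}=v]\,\big(1,\ \theta,\ |\theta|^2\pm B_\gamma\big)\Big)\in K^\pm_{\gamma,v}\quad\text{for all $\gamma$, $v$ and both signs.}\tag{3.4}$$

Evaluation at a correct state is admissible. In these conditions, only the cones depend on $\sigma$.

Since $T^{i-1}$ divides $v_t-v_{t^-}$, each of the $Q^i$ features (F1) with $t\in\mathbb F^i$ takes at most $Q^{2m+1-i}$ values. Adding the contributions of (F2)–(F4), and using $\alpha\le d$, we find that

$$\text{the total number of feature values and cones is at most } CW^{d+2\alpha m}.\tag{3.5}$$

Condition (3.3) is a local consistency condition in the manner of Sherali and Adams [18]. It does not make $\Lambda$ a positive measure. We may apply $\Lambda$ to a pointwise inequality only if both sides depend on one common feature and at most two common digits. We call such an inequality *local*.

Fix a reference address $\bar\omega$, and let bars denote values at its correct state. Put
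$$E_\ell=[\omega_\ell\ne\bar\omega_\ell],\qquad A_\ell=[a_\ell\ne\bar a_\ell],\qquad Z_{t,j}=[v_t\equiv\bar v_t \bmod T^j],\qquad S_\ell=\sum_{\ell'\le\ell}\Lambda E_{\ell'} .$$

**Lemma 3.1:** If $\Lambda$ satisfies (3.3), then

$$\Lambda(1-Z_{t,m})\le CS_m\qquad(t\in\mathbb F^m),\tag{3.6}$$

$$\frac1n\sum_{t\in\mathbb F^m}\Lambda(A_\ell Z_{t,m})\le CQ^{-(m+1-\ell)}S_\ell\qquad(1\le\ell\le m).\tag{3.7}$$

**Proof:** Assume $m\ge1$, since otherwise there is nothing to prove. For $t\in\mathbb F^i$ with $i\ge1$, and for $\ell\le m+1-i$, let $D_{t,\ell}=[\pi_{a_\ell}(t_i)\ne\pi_{\bar a_\ell}(t_i)]$. This is a function of the feature $(v_{t^-},v_t)$, and $D_{t,\ell}\le A_\ell\le E_\ell$. By (3.2), for $j\le m$,

$$Z_{t,j}=Z_{t^-,j}\quad\text{whenever } D_{t,\ell}=0\text{ for all }\ell\le j+1-i.\tag{3.8}$$

Hence $1-Z_{t,m}\le1-Z_{t^-,m}+\sum_\ell D_{t,\ell}$. For the empty seed, $1-Z_{\emptyset,m}\le\sum_\ell[b_\ell\ne\bar b_\ell]$. Both inequalities are local, and (3.6) follows.

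For $i\ge0$ and $1\le\ell\le\min\{m,m+1-i\}$, let $y_{i,\ell}$ be the average of $\Lambda(A_\ell Z_{t,i+\ell-1})$ over $t\in\mathbb F^i$. Then $y_{0,\ell}\le S_\ell$. We will use the local inequality

$$D_{t,\ell'}Z_{t,j}\le A_{\ell'}Z_{t,i+\ell'-1}\qquad(t\in\mathbb F^i,\ \ i+\ell'-1\le j).\tag{3.9}$$

Let $i\ge1$ and $j=i+\ell-1$. Let $R_t$ indicate that the coefficient of $T^{j-1}$ in $v_t-\bar v_t$ vanishes. This coefficient is the corresponding coefficient of $v_{t^-}-\bar v_{t^-}$ plus $(\pi_{a_\ell}-\pi_{\bar a_\ell})(t_i)$. Thus $R_t$ is a function of $v_{t^-}$ and $\omega_\ell$. When $A_\ell=1$ the polynomial $\pi_{a_\ell}-\pi_{\bar a_\ell}$ is not constant, so $R_t=1$ for at most $\nu$ values of $t_i$. Together with (3.8), this gives the local inequalities
$$A_\ell Z_{t,j}\le A_\ell Z_{t^-,j-1}R_t+\sum_{\ell'<\ell}D_{t,\ell'}Z_{t,j},\qquad \sum_{t_i\in\mathbb F}A_\ell Z_{t^-,j-1}R_t\le\nu A_\ell Z_{t^-,j-1}.$$
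Apply $\Lambda$, use (3.9), and average over $t$. The result is
$$y_{i,\ell}\le\frac\nu Q\,y_{i-1,\ell}+\sum_{\ell'<\ell}y_{i,\ell'} .$$
The indices are bounded by the constant $J$, so induction gives $y_{i,\ell}\le CQ^{-i}S_\ell$.

Finally, let $u_i$ be the average of $\Lambda(A_\ell Z_{t,m})$ over $t\in\mathbb F^i$. For $i=m+1-\ell$ we have $u_i=y_{i,\ell}$. For larger $i$, (3.8) gives the local inequality
$$A_\ell Z_{t,m}\le A_\ell Z_{t^-,m}+\sum_{\ell'\le m+1-i}D_{t,\ell'}Z_{t,m}.$$
By (3.9), $u_i\le u_{i-1}+\sum_{\ell'\le m+1-i}y_{i,\ell'}\le u_{i-1}+CQ^{-i}S_\ell$. Summation over $i$ proves (3.7). ∎

**Theorem 3.2:** For every admissible $\Lambda$ and every address $\bar\omega$,

$$\Lambda[\mathrm{out}\ne\sigma(\bar\omega)]\le CW\sum_{\ell=1}^mW^{2(m+1-\ell)}\,\Lambda E_\ell .\tag{3.10}$$

**Proof:** Fix $\gamma\in\mathcal P$, and put $t=t(\gamma)$ and $v=\bar v_t$. Consider the linear form
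$$(y_0,y_1,y_2)\mapsto y_2-2\bar\theta\cdot y_1+(|\bar\theta|^2\mp\bar B_\gamma)\,y_0 .$$
At a generator of $K^\pm_{\gamma,v}$ its value is $|\theta(a)-\bar\theta|^2\pm(B_\gamma^{a,b}-\bar B_\gamma)$. If $a\ne\bar a$, the first term is at least 1. If $a=\bar a$, then $b=\bar b$ and the value is 0. So the form is nonnegative on the cone.

Choose the sign for which $\pm(B_\gamma-\bar B_\gamma)=-[B_\gamma\ne\bar B_\gamma]$. Then (3.4) gives
$$\Lambda\big(Z_{t,m}[B_\gamma\ne\bar B_\gamma]\big)\le\Lambda\big(Z_{t,m}|\theta-\bar\theta|^2\big)\le C\sum_\ell p^{2(m+1-\ell)}\Lambda(A_\ell Z_{t,m}).$$
For the second inequality, expand the square into products involving two digits, and apply $2u\cdot u'\le|u|^2+|u'|^2$ to each product. Each such step is local. Feature (F2) now gives
$$\Lambda[B_\gamma\ne\bar B_\gamma]\le\Lambda(1-Z_{t,m})+C\sum_\ell p^{2(m+1-\ell)}\Lambda(A_\ell Z_{t,m}).$$
All terms on the right are nonnegative. Averaging over $\gamma$ and using Lemma 3.1 and (3.1), we obtain

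$$\frac1{|\mathcal P|}\sum_\gamma\Lambda[B_\gamma\ne\bar B_\gamma]\le CS_m+C\sum_\ell(p^2/Q)^{m+1-\ell}S_\ell\le C\sum_\ell W^{2(m+1-\ell)}\Lambda E_\ell .\tag{3.11}$$

Next we pass from the average bit to a prescribed bit, by a fractional distance argument of the kind used in [6]. If $B$ and $\bar B$ differ at one point of a line, they differ on at least one eighth of that line. So $[B_\gamma\ne\bar B_\gamma]$ is at most 8 times the average of these indicators along any line through $\gamma$. This inequality is local by (F3). Applying it in the $q$ directions in turn shows that $\Lambda[B_{\bar c}\ne\bar B_{\bar c}]$ is at most $8^q\le CW$ times the left side of (3.11).

Since $\bar B_{\bar c}=\sigma(\bar\omega)$, the features (F4) give

$$\Lambda[\mathrm{out}\ne\sigma(\bar\omega)]=\sum_{\gamma\in\mathbb F^m}\Lambda\big([c=\gamma][B_\gamma\ne\bar B_{\bar c}]\big)\le\Lambda[c\ne\bar c]+\Lambda[B_{\bar c}\ne\bar B_{\bar c}],\tag{3.12}$$

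and also $\Lambda[c\ne\bar c]\le\sum_\ell\Lambda[c_\ell\ne\bar c_\ell]\le S_m$. This proves (3.10). ∎

A table can instead be stored in the linear equations.

**Lemma 3.3:** If the features may depend on $\sigma$, then (3.10) can be obtained from (3.3) alone, with $O(W^{dm/2})$ feature values.

**Proof:** Label the digits by pairs $(a_\ell,c_\ell)$, each entry taken from a set of size $\lceil W^{d/2}\rceil$. Let the states be the addresses, all regarded as correct, and define $B_\gamma=\sigma(a,\gamma)$. Use the feature $a$ and the features (F4), with $\gamma$ ranging over the possible strings $c$. Then (3.12) holds as before, and $[B_{\bar c}\ne\bar B_{\bar c}]\le\sum_\ell[a_\ell\ne\bar a_\ell]$ is local. ∎

## 4. The General Case

Since $f(2x)/4$ belongs to $\mathcal C$ whenever $f$ does, it suffices to approximate $f$ on $[0,1/2]^d$. Put $M=4dJ$, and let $W$ be large with $W\equiv1\pmod M$. Let $\mathbf 1=(1,\dots,1)$.

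For a *shift* $\tau\in\{0,1/M,\dots,dJ/M\}$ and a string $\omega$ of $J$ digits, define
$$\xi_0=0,\qquad \xi_s=-\tau\mathbf 1+\sum_{u\le s}W^{-u}\omega_u\quad(1\le s\le J).$$
Let $P_s$ be the affine function tangent to $f$ at $\xi_s$, so that $P_0=0$. Put
$$H_s=f(\xi_s)-P_{s-1}(\xi_s),\qquad G_s=\nabla f(\xi_s)-\nabla f(\xi_{s-1}).$$
Telescoping gives

$$P_J(x)=\sum_{s=1}^J\big(H_s+G_s\cdot(x-\xi_s)\big),\qquad P_J(\xi_J)=f(\xi_J).\tag{4.1}$$

By (1.3), $\nabla f$ is $2\kappa$-Lipschitz. The *record* $\rho_s=(W^{2s-2}H_s,\ W^{s-1}G_s)$ therefore lies in $[-C_0,C_0]^{d+1}$, where $C_0$ depends only on $d$ and $\kappa$. It is a function of $\omega_1,\dots,\omega_s$. Write $w_s=(\omega_{s-2},\omega_{s-1},\omega_s)$, omitting nonpositive indices.

**Construction** (Steps 1–3 are performed for each shift $\tau$)

*Step 1:* Approximate each coordinate of $\rho_s$, within $W^{-2J}$, by $-C_0+2C_0\sum_{i\ge1}2^{-i}\sigma_i$, using $O(\log W)$ bits $\sigma_i$. For each $s$, each value $w$ of $w_s$, each coordinate and each $i$, regard $\sigma_i$ as a table with address $(\omega_1,\dots,\omega_{s-3})$. The address is empty if $s\le3$.

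*Step 2:* Let a *joint state* consist of a string $\omega$ and one codeword for each table. Let $\hat\rho_{s,w}$ be the vector obtained from the formula in Step 1 when the bits are replaced by the outputs of the tables belonging to $(s,w)$. Define
$$\Phi=\sum_{s=1}^JW^{2-2s}\sum_w[w_s=w]\ \hat\rho_{s,w}\cdot\big(1,\ W^{s-1}(\xi_J-\xi_s)\big).$$

*Step 3:* Let $F_\tau(x)$ be the infimum of $\Lambda\Phi$ over the linear functionals $\Lambda$ on functions of the joint state that satisfy:

(a) $\Lambda1=1$ and $\Lambda\xi_J=x$;

(b) $\Lambda\psi\ge0$ for every nonnegative function $\psi$ of one feature of one table and at most six digits;

(c) for each table belonging to $(s,w)$, the functional $\Lambda_{s,w}\psi=\Lambda([w_s=w]\psi)$ satisfies (3.4).

*Step 4:* Put $F=\max_\tau F_\tau$.

This is a formulation (1.2). Condition (b) amounts to one sign constraint for each joint value of a feature and at most six digits. Step 4 adds the constraints $z-\Lambda\Phi\ge0$, one for each shift. The quantities constrained to lie in cones are linear in $z$ and the functionals. As $x$, $z$ and the functionals vary subject to (a), these quantities, together with $(x,z)$, trace out an affine space $L$. This space does not depend on $f$.

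There are $O(W^{3d}\log W)$ tables, and the six digits contribute a factor $O(W^{6d})$. By (3.5), the size is

$$O(W^{11d+2\alpha J}).\tag{4.2}$$

**Lemma 4.1:** For all sufficiently large $W$, $|F-f|\le CW^{-2J}$ on $[0,1/2]^d$.

**Proof:** Fix $x\in[0,1/2]^d$. For any shift, $x$ is a convex combination of grid points $\xi_J(\omega)$ within distance $\sqrt d\,W^{-J}$. Take the same combination of evaluations at the joint states in which every table is correct. This functional satisfies (a)–(c). At each of these states $\Phi=f(\xi_J)+O(W^{-2J})$, by (4.1). Hence (1.3) gives $F_\tau(x)\le f(x)+CW^{-2J}$.

For the opposite inequality we choose a shift. Fix a coordinate and a level $1\le s\le J$. Since $W^s\tau\equiv\tau\pmod1$, at most one shift puts that coordinate of $W^s(x+\tau\mathbf 1)$ at distance less than $1/(2M)$ from an integer. There are $dJ+1$ shifts, so some shift avoids this for all coordinates and levels. Use that shift, and let $\bar\omega$ consist of the first $J$ digits of $x+\tau\mathbf 1$ in base $W$. Then $|x-\bar\xi_J|_\infty<W^{-J}$, and

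$$|\xi_J(\omega)-\bar\xi_J|\ge\frac{W^{-s}}{4M}\quad\text{if $\omega$ first differs from $\bar\omega$ in digit $s$.}\tag{4.3}$$

Indeed, for $s=J$ these are distinct grid points. For $s<J$, the points $\xi_J(\omega)$ and $x$ lie in different cells of side $W^{-s}$. Hence $|\xi_J(\omega)-x|_\infty\ge W^{-s}/(2M)$, and (4.3) follows when $W\ge4M$.

Let $\Lambda$ satisfy (a)–(c), and put $\Delta=\sum_{s=1}^JW^{-2s}\Lambda E_s\ge0$. Each $\Lambda_{s,w}$ is admissible for its tables. Replace every output in $\Phi$ by the bit stored at the address $(\bar\omega_1,\dots,\bar\omega_{s-3})$. Each coordinate of $(1,W^{s-1}(\xi_J-\xi_s))$ is a sum of at most $J$ functions of one digit, each bounded by 1. By (b), replacing the output of one table therefore changes $\Lambda\Phi$ by at most
$$C\,2^{-i}W^{2-2s}\,\Lambda_{s,w}[\mathrm{out}\ne\sigma_i(\bar\omega_1,\dots,\bar\omega_{s-3})].$$
Apply Theorem 3.2 and use $\sum_w\Lambda_{s,w}E_\ell=\Lambda E_\ell$. The total change is at most
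$$C\sum_sW^{2-2s}\,W\sum_{\ell\le s-3}W^{2(s-2-\ell)}\Lambda E_\ell\le C\Delta/W .$$

Let $\tilde H_s$ and $\tilde G_s$ be the values of $H_s$ and $G_s$ at the string $(\bar\omega_1,\dots,\bar\omega_{s-3},w_s)$, and put

$$\tilde\Phi=\sum_{s=1}^J\big(\tilde H_s+\tilde G_s\cdot(\xi_J-\xi_s)\big).\tag{4.4}$$

After the replacement, $\Phi$ differs from $\tilde\Phi$ only by the rounding in Step 1. The difference is a sum of $O(1)$ functions of at most four digits, each of size $O(W^{-2J})$. Thus
$$\Lambda\Phi\ge\Lambda\tilde\Phi-C\Delta/W-CW^{-2J}.$$
The Lemma of the Appendix shows that
$$\Lambda\tilde\Phi\ge\bar P_J(x)+\Big(\frac1{32M^2}-\frac CW\Big)\Delta .$$
For large $W$ the combined coefficient of $\Delta$ is positive. Also $\bar P_J(x)\ge f(x)-\kappa dW^{-2J}$ by (1.3). Hence $F(x)\ge F_\tau(x)\ge f(x)-CW^{-2J}$. ∎

**Theorem 4.2:** Fix $1\le k<d$, $\kappa>1$ and $\delta>0$. For all sufficiently small $\varepsilon$, every $f\in\mathcal C$ is approximated within $\varepsilon$ on $X$ by each of the following:

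(i) a formulation (1.2) of size $O(\varepsilon^{-\alpha-\delta})$, with polyhedral cones and with $L$ independent of $f$;

(ii) a linear program with $O(\varepsilon^{-d/4-\delta})$ sign constraints.

The constants depend only on $d,k,\kappa,\delta$. Consequently $r_k(\varepsilon)=\varepsilon^{-e(d,k)+o(1)}$.

**Proof:** Choose $J\ge6d/\delta$. Let $W$ be the least positive integer congruent to 1 modulo $M$ for which the error bound of Lemma 4.1 is at most $\varepsilon/4$. The factor 4 allows for rescaling the cube. Then $W^{2J}$ is of order $1/\varepsilon$, and (4.2) gives (i).

For (ii), use Lemma 3.3 in place of Theorem 3.2, and omit the codewords and condition (c). The proof of Lemma 4.1 is unchanged, and the size is $O(W^{11d+dJ/2})$.

Since $\delta$ is arbitrary, the last assertion follows from (i), (ii) and Theorem 2.3. ∎

## 5. Computational Aspects

We first translate the result to the form (1.1), in which all constraints are linear. Define $s_k(\varepsilon)$ in the same way as $r_k(\varepsilon)$, but with (1.1) in place of (1.2).

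**Corollary 5.1:** For fixed $3\le k<d$ and $\kappa>1$,
$$\varepsilon^{-e(d,k)+o(1)}\le s_k(\varepsilon)\le\varepsilon^{-e(d,k-2)+o(1)}.$$
The upper bound is attained with finite, piecewise-linear convex terms. For separable programs with $d\ge3$, $s_1(\varepsilon)=\varepsilon^{-d/4+o(1)}$.

**Proof:** The lower bounds follow from $s_k\ge r_k$ and from $e(d,1)=d/4$ for $d\ge3$.

For the upper bounds, take a formulation from Theorem 4.2 with polyhedral cones of dimension at most $k$. Use the linear program when $k=1$. By Hoffman's error bound [22], there is a constant $H$ with the following property: every point of $L$ with $x\in X$ is within $H\sum_j\operatorname{dist}(y_j,K_j)$ of a feasible point with the same $x$. Here distances are taken in the $\ell_1$ norm. Minimizing $z+H\sum_j\operatorname{dist}(y_j,K_j)$ over $L$ with $x$ fixed therefore gives $F(x)$, and this program has the form (1.1). ∎

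Table 1 shows the exponents for $d=100$. A fine grid of spacing $\sqrt\varepsilon$ has exponent 50.

| $k$ | 1 | 4 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Parameter count of Section 1 | 25 | 25 | 25 | 25 | 25 |
| True exponent $e(100,k)$ | 25 | 24 | 12.86 | 6.67 | 1.85 |

Table 1. Exponents of $1/\varepsilon$ for formulations (1.2)

The saving is in the number of variables and terms of the program. The cones are built from values of $f$ and $\nabla f$ on fine grids. Each cone of Section 3 has at most $p^{km}$ generators, so by (3.1) the formulation of Theorem 4.2(i) has $O(\varepsilon^{-d/2-\delta})$ generators in all. Data of roughly this amount are unavoidable, because the functions used in Theorem 2.3 encode on the order of $\varepsilon^{-d/2}$ independent bits. The constants are large, and no claim is made about running time.

## 6. Conclusions

For smooth strongly convex functions of fixed dimension and condition number, the number of small convex cones needed for accuracy $\varepsilon$ has been determined up to a factor $\varepsilon^{-o(1)}$. When $d\ge3$, separable terms have the same worst-case exponent as linear programs. Semi-separable terms are much more powerful: for $k$ large and $d$ much larger than $k$, terms in $k$ variables reduce the exponent to about $2d/k$. A single system of linear constraints then serves for the whole class.

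Two questions remain open. The first is the exact exponent for (1.1) within the range given by Corollary 5.1. The second is the exponent for general Lipschitz convex functions. Theorem 2.3 applies to that larger class, but the construction uses both inequalities in (1.3).

## Appendix. The Local Inequality of Section 4

We keep the notation of the proof of Lemma 4.1, and set $E_s=0$ for $s\le0$.

**Lemma:** If $W$ is sufficiently large, (4.3) holds, and $\Lambda$ satisfies (a) and (b), then
$$\Lambda\tilde\Phi\ge\bar P_J(x)+(\eta-C/W)\Delta,\qquad \eta=1/(32M^2).$$

**Proof:** Put $\Psi=\tilde\Phi-\bar P_J(\xi_J)$. By (a), $\Lambda\Psi=\Lambda\tilde\Phi-\bar P_J(x)$. Subtracting (4.1), written for $\bar\omega$, from (4.4) gives $\Psi=\sum_{s\le u}\psi_{s,u}$, where
$$\psi_{s,s}=\tilde H_s-\bar H_s-W^{-s}\bar G_s\cdot(\omega_s-\bar\omega_s),$$
$$\psi_{s,u}=W^{-u}(\tilde G_s-\bar G_s)\cdot\omega_u-W^{-s}\bar G_u\cdot(\omega_s-\bar\omega_s)\qquad(s<u\le J).$$
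The function $\psi_{s,u}$ depends only on digits $s-2,s-1,s,u$. Since the records are bounded,

$$|\psi_{s,u}|\le CW^{2-s-u}(E_{s-2}+E_{s-1}+E_s).\tag{A.1}$$

The terms with $u\ge s+3$ therefore contribute at least $-C\Delta/W$ to $\Lambda\Psi$. Let $\Psi_s$ be the sum of the terms $\psi_{s,u}$ with $u\le s+2$, and put $\Psi_{J+1}=0$. Then $\Psi_s$ depends only on digits $s-2,\dots,s+2$, and $|\Psi_s|\le CW^{2-2s}$.

Let $I_s=E_s(1-E_{s-1})$. If $E_{s-2}=0$, then $I_{s-1}+I_s=\max\{E_{s-1},E_s\}$, and $\Psi_s$ vanishes when this maximum is zero. Hence
$$|\Psi_s(1-I_{s-1}-I_s)|\le CW^{2-2s}E_{s-2}.$$
Applying $\Lambda$ and summing over $s$, we obtain

$$\Lambda\Psi\ge\sum_{s=1}^J\Lambda\big(I_s(\Psi_s+\Psi_{s+1})\big)-C\Delta/W.\tag{A.2}$$

We claim that, pointwise,

$$I_s(\Psi_s+\Psi_{s+1})\ge\eta W^{-2s}I_s-CW^{2-2s}E_{s-2}.\tag{A.3}$$

This is immediate unless $I_s=1$ and $E_{s-2}=0$. Both sides depend only on digits $s-2,\dots,s+3$. In the remaining case we may therefore assume that $\omega$ first differs from $\bar\omega$ in digit $s$. Then (A.1) gives
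$$\Psi_s+\Psi_{s+1}=\Psi+O(W^{-2s-1}).$$
Moreover $\tilde H_u=H_u$ and $\tilde G_u=G_u$ for $u\le s+2$. The later terms of (4.4), and of (4.1) at $\xi_J$, are $O(W^{-2s-4})$. Thus $\tilde\Phi=f(\xi_J)+O(W^{-2s-4})$. By (1.3) and (4.3),
$$\Psi_s+\Psi_{s+1}\ge|\xi_J-\bar\xi_J|^2-CW^{-2s-1}\ge(2\eta-C/W)W^{-2s}.$$
This proves (A.3) for large $W$.

Since (A.3) involves at most six digits, $\Lambda$ may be applied to it. Substituting in (A.2) and using $I_s\ge E_s-E_{s-1}$ gives $\Lambda\Psi\ge(\eta-C/W)\Delta$. ∎
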